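\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}

\def\C{{\mathbb{C}}}
\def\E{{\mathbb{E}}}
\def\F{{\mathbb{F}}}
\def\K{{\mathbb{K}}}
\def\P{{\mathbb{P}}}
\def\Q{{\mathbb{Q}}}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{{\left\|{#1}\right\|}}
\newcommand{\scal}[1]{{\left\langle{#1}\right\rangle}}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Annihilating sets with unknown window]{On annihilating sets for the discrete short-time Fourier transform with unknown window}
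\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many samples of a discrete short-time Fourier transform are needed when the window is unknown. In prime dimension $p$, we show that the smallest set on which no nonzero sum of $r<p$ such transforms vanishes has exactly $r(2p-r)$ points. In particular, for $p\geq3$, an explicit set of $4p-4$ samples determines every nonzero signal and window up to scaling, and no smaller set does. This comes from an extension of Tao's uncertainty principle to operators. We also prove that, for most sets of $N\leq c_\eps p^2$ time-frequency shifts with $N$ large, all nonzero linear combinations have a kernel of dimension at most $(1+\eps)\sqrt{2N}$. On $(\Z/q\Z)^n$, with $q$ a fixed prime and $n\to\infty$, a superlinear number of samples is needed already for $r=1$.
\end{abstract}

\maketitle

\section{Introduction}

Ghobber and Jaming \cite{GJ} proved that, in dimension $d$, any set of fewer than $d$ points of the time-frequency plane is strongly annihilating for the short-time Fourier transform. Neither the set nor the constant depends on the window. At the end of their paper, they ask about recovering the signal \emph{and} the window from part of the transform.

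The bound $d$ is sharp for arbitrary sets, because of the subgroups of the plane. We ask here how large a \emph{well chosen} set can be if it has to be annihilating for all windows at once, or if the signal and the window have to be determined by the remaining samples. In prime dimension, we answer both questions exactly.

\subsection{Main results}
Let $G$ be a finite Abelian group of order $d$, with dual group $\hat G$. For $\lambda=(x,\xi)\in G\times\hat G$ and $f,g\in\C^G$, put
$$
\pi(\lambda)g(y)=\xi(y)g(y-x),\qquad V_gf(\lambda)=d^{-1/2}\scal{f,\pi(\lambda)g}.
$$
The operators $d^{-1/2}\pi(\lambda)$ form an orthonormal basis for the Hilbert-Schmidt scalar product. Thus every operator $A$ on $\C^G$ has an expansion
$$
A=d^{-1/2}\sum_\lambda\eta_A(\lambda)\pi(\lambda),\qquad \eta_A(\lambda)=d^{-1/2}\tr\bigl(A\pi(\lambda)^*\bigr),
$$
and $\eta_A$ is called its \emph{spreading function}. The spreading function of $f\otimes g=\scal{\cdot,g}f$ is $V_gf$. Sums of $r$ short-time Fourier transforms therefore correspond to operators of rank at most $r$.

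\begin{definition}
Let $1\leq r\leq d$. A set $\Sigma\subset G\times\hat G$ is \emph{$r$-annihilating} if $\rank A\leq r$ and $\supp\eta_A\subset\Sigma$ imply $A=0$. We denote by $m_r(G)$ the minimum of $|\Sigma^c|$ over all $r$-annihilating sets.
\end{definition}

By compactness, $\Sigma$ is $1$-annihilating if and only if there is a constant $C(\Sigma)$ such that
\begin{equation}\label{eq:strong}
\norm{f}_2\norm{g}_2\leq C(\Sigma)\norm{V_gf}_{\ell^2(\Sigma^c)}\qquad\text{for all }f,g\in\C^G.
\end{equation}
It is $2$-annihilating if and only if the values of $V_gf$ outside $\Sigma$ always determine $f\otimes g$. A dimension count, recalled in Section \ref{sec:not}, gives
\begin{equation}\label{eq:dim}
m_r(G)\geq r(2d-r).
\end{equation}

We write $\Z_d=\Z/d\Z$ and identify this group with its dual. The sets $\{x\}\times\Z_d$ are called \emph{vertical lines}, and the sets $\Z_d\times\{\xi\}$ \emph{horizontal lines}. Our first result shows that \eqref{eq:dim} is an equality in prime dimension.

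\begin{thmA}
Let $p$ be a prime and $1\leq k\leq p$. Let $\Sigma\subset\Z_p^2$ be contained in $k$ vertical lines, with at most $k$ points on each of them. Then every operator $A\neq0$ with $\supp\eta_A\subset\Sigma$ satisfies
$$
\rank A\geq p+1-k.
$$
Consequently, $m_r(\Z_p)=r(2p-r)$ for $1\leq r<p$.
\end{thmA}

In particular, if $A\neq0$ and $\supp\eta_A\subset S\times\Omega$, then
\begin{equation}\label{eq:rect}
\rank A+\max(|S|,|\Omega|)\geq p+1.
\end{equation}
The largest sets that satisfy \eqref{eq:strong} have $(p-1)^2$ points. For $p\geq3$, any two vertical lines together with any two horizontal lines determine $f\otimes g$, and this number of samples, $4p-4$, is optimal (Corollary \ref{cor:blind}).

Theorem A bounds the dimension of the kernel of a combination of $k^2$ time-frequency shifts by $k-1$. The same square root behaviour holds for most sets, up to a positive density.

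\begin{thmB}
For every $0<\eps<1$ there is $c_\eps>0$ with the following property. Let $p$ be a prime, let $1\leq N\leq c_\eps p^2$, and choose $\Sigma\subset\Z_p^2$ uniformly among the sets with $N$ elements. With probability at least $1-2e^{-\eps^2\sqrt{N/2}}$, every operator $A\neq0$ with $\supp\eta_A\subset\Sigma$ satisfies
$$
\dim\ker A\leq(1+\eps)\sqrt{2N}.
$$
\end{thmB}

By \eqref{eq:dim}, every set of $N$ points carries an operator $A\neq 0$ with $\dim\ker A\geq\sqrt N-1$, so the order of magnitude is the right one.

On other groups, \eqref{eq:dim} may be off by an unbounded factor, even for $r=1$.

\begin{thmC}
For every fixed prime $q$, $\displaystyle\lim_{n\to\infty}q^{-n}m_1(\Z_q^n)=+\infty$.
\end{thmC}

\subsection{Comparison with existing results}
If $A$ is the multiplication by a function $f\neq0$, then \eqref{eq:rect} becomes
\begin{equation}\label{eq:tao}
|\supp f|+|\supp\hat f|\geq p+1.
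\end{equation}
This is Tao's uncertainty principle \cite{Ta}, which is equivalent to Chebotar\"ev's theorem on the minors of the Fourier matrix.

The closest earlier result we know of is due to Haagerup \cite[proof of Theorem 3.5]{Haa}. In his work on cyclic $p$-roots, he deduced from \eqref{eq:tao} that two nonzero vectors cannot have both disjoint supports and disjoint spectra. In our terms, the complement of the two coordinate axes is $1$-annihilating. This is the case $|S|=|\Omega|=p-1$ of \eqref{eq:rect}, and together with \eqref{eq:dim} it already gives $m_1(\Z_p)=2p-1$. To our knowledge, the value of $m_r(\Z_p)$ for general $r$, and in particular for $r=2$, was not known.

Krahmer, Pfander and Rashkov \cite{KPR} showed that all sets with $|\Sigma|<d$ are $1$-annihilating, and \cite[Theorem B]{GJ} bounds $C(\Sigma)$ for those sets. For a \emph{fixed generic} window on a cyclic group, any $d$ samples determine the signal \cite{LPW,Ma}, but this says nothing about the other windows. More recently, Bartusel \cite{Ba} proved that, in prime dimension, $f$ is determined up to a phase by the values of $V_ff$ outside a hole that takes up about a quarter of the plane. Theorem A allows a hole of $(p-2)^2$ points, and does not require that $g=f$. On the real line, the analogous subject is Benedicks' theorem for the Weyl transform, {\it see} \cite{Ve}.

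As in the proofs of Chebotar\"ev's theorem in \cite{Fr,Ta}, we reduce modulo a prime above $p$. We do so in a rescaled basis, in which translation and modulation give rise to the operators $u$ and $d/du$ in characteristic $p$. The rank is then read from an extreme diagonal, a device also used in \cite{Ro,CMW}. Theorem B requires in addition a lemma of Cayley-Bacharach type, in the spirit of \cite{EP,EGH}.

For $G=\Z_2^n$, Gross \cite[Section III-C]{Gr} obtained a lower bound of order $d\log d$ for the number of coefficients that distinguish rank one projections. That bound concerns $m_2$, while Theorem C concerns the smaller quantity $m_1$. We prove Theorem C through a lower bound for sets that meet all cosets of Lagrangian subspaces. The classical bounds of Jamison \cite{Ja} and Brouwer-Schrijver \cite{BS} are for sets that meet all affine hyperplanes.

\subsection{Link with low rank matrix recovery}
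The coefficients $\eta_A(\lambda)$, $\lambda\notin\Sigma$, distinguish the matrices of rank at most $r\leq d/2$ exactly when $\Sigma$ is $2r$-annihilating. Xu \cite{Xu} showed that $4r(d-r)$ generic linear measurements distinguish these matrices and that fewer measurements never do. Explicit optimal families exist when the measurements may be designed freely \cite{Ro,CMW,FS}. For measurements taken from a unitary operator basis such as $\{\pi(\lambda)\}$, Liu \cite{Li} showed that $O(rd\log^6d)$ random ones are enough, with stable and efficient recovery.

For $d=p$ prime and $2r<p$, Theorem A provides explicit sets of exactly $4r(p-r)$ time-frequency shifts. Theorem B shows that, if a random proportion $\delta$ of the coefficients is erased, where $\delta$ is fixed and small enough, then the matrices of rank less than $(\frac12-\sqrt\delta)p$ are still distinguished with probability tending to $1$ as $p\to\infty$. These are uniqueness statements. We give no recovery algorithm and no estimate of the constant in \eqref{eq:strong}.

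\subsection*{Outline of the paper}
Section \ref{sec:op} deals with operators in prime dimension and contains the proofs of Theorems A and B. In Section \ref{sec:stft} we return to the short-time Fourier transform, first on $\Z_p$ and then on $\Z_q^n$, where we prove Theorem C. Two open problems are stated in Section \ref{sec:concl}.

\section{The uncertainty principle for operators in prime dimension}\label{sec:op}

\subsection{Further notations and standard facts}\label{sec:not}
We need one fact from algebraic geometry \cite[Propositions 11.4 and 12.2]{Har}.

\smallskip
\noindent(D) {\sl For $1\leq r\leq\min(n_1,n_2)$, the complex $n_1\times n_2$ matrices of rank at most $r$ form an algebraic cone of dimension $r(n_1+n_2-r)$. Every linear subspace of codimension less than this number contains a nonzero element of the cone.}
\smallskip

\noindent Applied to the subspace $\{A:\eta_A=0\text{ on }\Sigma^c\}$, this gives \eqref{eq:dim}.

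In the rest of this section, $p$ is a prime and $\zeta=e^{2i\pi/p}$. We write $\F_p$ for $\Z_p$ seen as a field. We identify $\C^{\Z_p}$ with $\C[t]/(t^p-1)$ through $f\mapsto\sum_y f(y)t^y$. Then $T=\pi(1,0)$ is the multiplication by $t$, $M=\pi(0,1)$ is the ring automorphism $t\mapsto\zeta t$, and $\pi(x,\xi)=\zeta^{x\xi}T^xM^\xi$.

The $p$-adic valuation of $\Q$ extends to a valuation $v:\C\to\R\cup\{+\infty\}$. We fix such an extension, which we are free to multiply by a positive constant. Since $p=\prod_{j=1}^{p-1}(1-\zeta^j)$ and each $(1-\zeta^j)/(1-\zeta)$ is a unit of $\Z[\zeta]$,
\begin{equation}\label{eq:vp}
v(p)=(p-1)v(\zeta-1).
\end{equation}
Let $\mathcal O=\{v\geq0\}$ and let $\K=\mathcal O/\{v>0\}$ be the residue field, which has characteristic $p$. Reduction from $\mathcal O$ to $\K$ is denoted by a bar. If a matrix $A$ has its entries in $\mathcal O$, then $\rank A\geq\rank\bar A$, as one sees by looking at minors.

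\subsection{The operator version of Tao's uncertainty principle}
We first treat differential operators in characteristic $p$. On $\K[u]/(u^p)$, let $u$ also denote the multiplication by $u$, and let $\partial u^n=nu^{n-1}$.

\begin{lemma}\label{lem:weyl}
Let $1\leq k\leq p$ and let $(\gamma_{ij})_{0\leq i,j<k}$ be elements of $\K$, not all zero. Then $L=\sum\gamma_{ij}u^i\partial^j$ has rank at least $p+1-k$ on $\K[u]/(u^p)$.
\end{lemma}

\begin{proof}
Let $w=\min\{i-j:\gamma_{ij}\neq0\}$ and $w_+=\max(w,0)$. The polynomial
$$
Q(X)=\sum_{i-j=w}\gamma_{ij}X(X-1)\cdots(X-j+1)
$$
is nonzero and has degree at most $k-1-w_+$. The integers $0,\ldots,p-1-w_+$ are distinct in $\K$, so at least $p+1-k$ of them satisfy $Q(n)\neq0$.

Take such an $n$. Then $n+w\leq p-1$. Also $n+w\geq0$, since otherwise every $j$ in the sum would exceed $n$ and $Q(n)$ would vanish. Moreover,
$$
Lu^n=Q(n)u^{n+w}+\text{higher powers of }u.
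$$
These vectors have distinct lowest degrees, hence are linearly independent.
\end{proof}

The next theorem reduces rank estimates over $\C$ to polynomial interpolation over $\F_p$. Given positive integers $a,b$, the \emph{weight} of $X^iY^j$ is $ai+bj$. We say that a polynomial has weight less than $w$ if all its monomials do.

\begin{theorem}\label{th:crit}
Let $\Sigma\subset\F_p^2$, $1\leq k\leq p$, and let $a,b$ be positive integers. Assume that there are $P,Q\in\F_p[X,Y]$, of weight less than $ak$ and less than $bk$ respectively, such that
$$
x^k=P(x,\xi)\quad\text{and}\quad\xi^k=Q(x,\xi)\qquad\text{for all }(x,\xi)\in\Sigma.
$$
Then every operator $A\neq0$ with $\supp\eta_A\subset\Sigma$ has rank at least $p+1-k$.
\end{theorem}

\begin{proof}
Choose $\varpi\in\C$ with $\varpi^{a+b}=\zeta-1$ and normalize $v$ by $v(\varpi)=1$. By \eqref{eq:vp}, $v(p)=(p-1)(a+b)$. Put $\alpha=\varpi^a$, $\beta=\varpi^b$ and
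$$
U=\frac{T-I}{\alpha},\qquad\nabla=\frac{M-I}{\beta},\qquad u=\frac{t-1}{\alpha}.
$$
All matrices will be taken in the basis $1,u,\ldots,u^{p-1}$ of $\C[t]/(t^p-1)$.

\smallskip\noindent
\emph{Step 1. The matrices of $U$ and $\nabla$ have entries in $\mathcal O$ and reduce to those of $u$ and $\partial$.}

The operator $U$ is the multiplication by $u$. From $(1+\alpha u)^p=1$ we get
$$
u^p=-\sum_{j=1}^{p-1}\binom pj\alpha^{j-p}u^j.
$$
Each coefficient has valuation at least $v(p)-(p-1)a=(p-1)b>0$, which settles the case of $U$. Next, since $\alpha\beta=\zeta-1$,
$$
Mu=\frac{\zeta t-1}{\alpha}=u+\beta t=u+\beta(1+\alpha u).
$$
As $M$ is a ring automorphism, for $0\leq n<p$,
$$
\nabla u^n=\sum_{l=1}^n\binom nl\beta^{l-1}(1+\alpha u)^lu^{n-l}.
$$
This is a polynomial in $u$ of degree at most $n$ with coefficients in $\mathcal O$. It reduces to $nu^{n-1}$ because $\bar\alpha=\bar\beta=0$.

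\smallskip\noindent
\emph{Step 2. Expansion of $A$.}

Represent the points of $\Sigma$ by integers $0\leq x,\xi<p$ and write $A=\sum_\Sigma c(x,\xi)T^xM^\xi$. For $F:\Sigma\to\Z$, put $\ell(F)=\sum_\Sigma c(x,\xi)F(x,\xi)$. For $0\leq i,j<p$, let $B_{ij}(x,\xi)=\binom xi\binom\xi j$. Expanding $T^x=(I+\alpha U)^x$ and $M^\xi=(I+\beta\nabla)^\xi$ gives
\begin{equation}\label{eq:exp}
A=\sum_{0\leq i,j<p}\gamma_{ij}U^i\nabla^j,\qquad\gamma_{ij}=\varpi^{ai+bj}\ell(B_{ij}).
\end{equation}
After multiplying $A$ by a nonzero scalar, we may assume that $\min v(\gamma_{ij})=0$. In particular,
\begin{equation}\label{eq:mom}
v\bigl(\ell(B_{ij})\bigr)\geq-(ai+bj)\geq-v(p).
\end{equation}
The Pascal matrix $\bigl(\binom xi\bigr)_{0\leq x,i<p}$ is invertible over $\Z$. Each $c(x,\xi)$ is therefore an integer combination of the $\ell(B_{ij})$, and $v(c(x,\xi))\geq-v(p)$. It follows that
\begin{equation}\label{eq:pF}
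v\bigl(\ell(pF)\bigr)\geq0\qquad\text{for every }F:\Sigma\to\Z.
\end{equation}

\smallskip\noindent
\emph{Step 3. If $\max(i,j)\geq k$, then $\bar\gamma_{ij}=0$.}

Let $w=ai+bj\geq1$. As $i,j<p$, the reduction of $B_{ij}$ modulo $p$ is the polynomial $X^iY^j/(i!j!)$ plus monomials of weight less than $w$. In the leading term, replace a factor $X^k$ by $P$, or a factor $Y^k$ by $Q$. We obtain a polynomial of weight less than $w$ with the same values on $\Sigma$.

Using $x^p=x$ and $\xi^p=\xi$, we may make all its exponents less than $p$, which does not increase the weights. A monomial $X^{i'}Y^{j'}$ with $i',j'<p$ is a combination of the $B_{i''j''}$ with $i''\leq i'$ and $j''\leq j'$. Hence there are integers $n_{i'j'}$ and a function $F:\Sigma\to\Z$ such that
$$
B_{ij}=\sum_{\substack{0\leq i',j'<p\\ ai'+bj'<w}}n_{i'j'}B_{i'j'}+pF\qquad\text{on }\Sigma.
$$
By \eqref{eq:mom} and \eqref{eq:pF}, $v(\ell(B_{ij}))\geq1-w$, that is, $v(\gamma_{ij})\geq1$.

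\smallskip
By Steps 1 and 3 and by \eqref{eq:exp}, the matrix of $A$ has entries in $\mathcal O$ and
$$
\bar A=\sum_{0\leq i,j<k}\bar\gamma_{ij}u^i\partial^j.
$$
Our normalization ensures that some $\bar\gamma_{ij}$ is nonzero. Lemma \ref{lem:weyl} gives $\rank A\geq\rank\bar A\geq p+1-k$.
\end{proof}

\begin{proof}[Proof of Theorem A]
Enlarging $\Sigma$, we may assume that $\Sigma=\bigcup_{s\in S}\{s\}\times\Omega_s$ with $|S|=|\Omega_s|=k$. Let $e_s\in\F_p[X]$, $s\in S$, be the Lagrange polynomials of $S$. They have degree $k-1$ and their sum is $1$. The polynomials
$$
\prod_{s\in S}(X-s)=X^k-P,\qquad\sum_{s\in S}e_s(X)\prod_{\xi\in\Omega_s}(Y-\xi)=Y^k-Q
$$
vanish on $\Sigma$. Take $a=1$ and $b=k$. Then $P$ has weight less than $k$, and the monomials of $Q$ have weight at most $(k-1)+k(k-1)<k^2$. Theorem \ref{th:crit} gives the rank estimate.

For $k=p-r$, such a set $\Sigma$ is $r$-annihilating and $|\Sigma^c|=p^2-(p-r)^2=r(2p-r)$. Together with \eqref{eq:dim}, this gives the value of $m_r(\Z_p)$.
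\end{proof}

\begin{remark}
The rank estimate of Theorem A fails in every composite dimension $d$. Let $H$ be a nontrivial proper subgroup of $\Z_d$ and $g=\mathbf 1_H$. Then $g\otimes g$ has rank one and its spreading function is supported in $H\times H^\perp$, where both factors have at most $d/2$ elements.
\end{remark}

\begin{remark}
Tao \cite{Ta} derived the Cauchy-Davenport inequality from \eqref{eq:tao}. In the same way, Theorem A implies its extension by Pollard \cite{Po}. Let $S_1,S_2\subset\Z_p$ and $1\leq r\leq\min(|S_1|,|S_2|,p-1)$. Let $\nu(x)$ count the pairs $(y,z)\in S_1\times S_2$ with $y-z=x$. Pollard's inequality reads
$$
\sum_x\min\bigl(r,\nu(x)\bigr)\geq r\min(p,|S_1|+|S_2|-r).
$$
If $\nu(x)\leq r$ for fewer than $r$ values of $x$, it follows from the bound $\nu\geq|S_1|+|S_2|-p$.

Otherwise, consider the matrices $A$ supported in $S_1\times S_2$. Note that $\eta_A(x,\cdot)$ is the Fourier transform of the cyclic diagonal $y\mapsto A_{y,y-x}$. Require this diagonal to vanish when $\nu(x)\leq r$, and require $r$ given values of $\eta_A(x,\cdot)$ to vanish for each other $x$. These are $\sum_x\min(r,\nu(x))$ linear conditions. By Theorem A, no nonzero matrix of rank at most $r$ satisfies them, and (D) gives the inequality.
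\end{remark}

\subsection{Random annihilating sets}
Let $\mathcal P_j\subset\F_p[X,Y]$ be the space of polynomials of degree at most $j$. A set $B\subset\F_p^2$ is \emph{$D$-independent} if the evaluations at its points are linearly independent on $\mathcal P_D$, and \emph{$D$-dependent} otherwise.

On a $D$-independent set, every $\F_p$-valued function agrees with an element of $\mathcal P_D$. If $D<p$, Theorem \ref{th:crit} with $a=b=1$ and $k=D+1$ thus gives
\begin{equation}\label{eq:indep}
\dim\ker A\leq D\quad\text{whenever $A\neq0$ and $\supp\eta_A$ is $D$-independent.}
\end{equation}
To apply this to random sets, we show that a dependent set has many more points on some curve than are needed to determine that curve.

\begin{lemma}\label{lem:CB}
Let $B$ be a minimal $D$-dependent set and let $s\geq1$ be the least degree of a nonzero polynomial that vanishes on $B$. Then $s(s+1)\leq2|B|$. If moreover $s\leq D$, there is $B_0\subset B$ such that $|B_0|<\binom{s+2}2$, every element of $\mathcal P_s$ that vanishes on $B_0$ vanishes on $B$, and
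$$
|B\setminus B_0|\geq\frac12(D+1-s)\min(s,D+1-s).
$$
\end{lemma}

\begin{proof}
Let $h(j)$ be the dimension of the space $\mathcal P_j|_B$ of restrictions to $B$. For $j<s$ we have $h(j)=\binom{j+2}2$, so that $|B|\geq h(s-1)=s(s+1)/2$.

Assume now that $s\leq D$. Choose $B_0\subset B$ so that the evaluations at its points form a basis of the span, in the dual of $\mathcal P_s$, of the evaluations at the points of $B$. Then $|B_0|=h(s)<\binom{s+2}2$, and it remains to estimate $|B|-h(s)$.

Let $J_j$ be the space of homogeneous parts of degree $j$ of the elements of $\mathcal P_j$ that vanish on $B$. Then
$$
\Delta(j):=h(j)-h(j-1)=j+1-\dim J_j.
$$
For $j\geq s$, we have $J_j\neq0$ and $J_{j+1}\supset XJ_j+YJ_j$. If $F\in J_j\setminus\{0\}$ has maximal degree in $Y$, then $YF\notin XJ_j$. Thus $\dim J_{j+1}>\dim J_j$, and $\Delta(j)$ is non-increasing for $j\geq s$.

By minimality, $h(D)=|B|-1$. Since $h(j)=|B|$ for large $j$, the monotonicity of $\Delta$ forces $h(D+1)=|B|$. By minimality again, there are $c_z\in\F_p$, all nonzero, with $\sum_{z\in B}c_zF(z)=0$ for every $F\in\mathcal P_D$.

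Let $\tau=\min(s,D+1-s)$. The spaces $\mathcal P_{\tau-1}|_B$ and $\mathcal P_{D+1-\tau}|_B$ are orthogonal for the nondegenerate bilinear form $\sum_{z\in B}c_zF_1(z)F_2(z)$. Therefore
$$
h(D+1)-h(D+1-\tau)\geq h(\tau-1)=\frac{\tau(\tau+1)}2.
$$
So the last $\tau$ terms of the non-increasing sequence $\Delta(s+1),\ldots,\Delta(D+1)$ have mean at least $\tau/2$. The whole sequence then has mean at least $\tau/2$, and its sum is $|B|-h(s)$.
\end{proof}

\begin{proof}[Proof of Theorem B]
Put $R=\sqrt{2N}$, $D=\lfloor(1+\eps)R\rfloor$ and $c_\eps=\frac18\eps^4e^{-4-8/\eps^2}$. The hypothesis $N\leq c_\eps p^2$ means that
\begin{equation}\label{eq:small}
\frac{2eR}{\eps^2p}\,e^{4/\eps^2}\leq e^{-1}.
\end{equation}
In particular, $D<p$ and $N\leq p^2/2$. By \eqref{eq:indep}, it is enough to bound the probability that $\Sigma$ is $D$-dependent.

For each $s\geq1$ and each set $B_0$ of fewer than $\binom{s+2}2$ points, fix a nonzero $F_{s,B_0}\in\mathcal P_s$ that vanishes on $B_0$. By the Schwartz-Zippel lemma, it has at most $sp$ zeros in $\F_p^2$. Write $\Sigma=\{z_1,\ldots,z_N\}$, the points being drawn without replacement.

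Suppose that $\Sigma$ is $D$-dependent and apply Lemma \ref{lem:CB} to a minimal dependent subset. We get $s<R$, hence $s\leq D$ and $D+1-s>\eps R>\eps s$. So there are disjoint sets $I,J\subset\{1,\ldots,N\}$ with
$$
|I|\leq\binom{s+2}2-1\leq2s^2,\qquad|J|=m:=\lceil\eps^2sR/2\rceil,
$$
such that $F_{s,\{z_i:\,i\in I\}}$ vanishes at $z_j$ for all $j\in J$.

For given $s,I,J$, conditioning on $(z_i)_{i\in I}$ shows that this event has probability at most
$$
\Bigl(\frac{sp}{p^2-N}\Bigr)^m\leq\Bigl(\frac{2s}p\Bigr)^m.
$$
The number of choices for $J$ is at most $(eN/m)^m\leq\bigl(eR/(\eps^2s)\bigr)^m$. Since $s/R<1$ and $\log y\leq y/e$, the number of choices for $I$ is at most
$$
\sum_{i\leq2s^2}\binom Ni\leq\Bigl(\frac Rs\Bigr)^{2s^2}\Bigl(1+\frac sR\Bigr)^N\leq e^{(2/e+1/2)sR}\leq e^{4m/\eps^2}.
$$
By \eqref{eq:small}, the product of these three bounds is at most $e^{-m}\leq\theta^s$, where $\theta=e^{-\eps^2R/2}=e^{-\eps^2\sqrt{N/2}}$. Summing over $s\geq1$, the probability that $\Sigma$ is $D$-dependent is at most $\min\bigl(1,\theta/(1-\theta)\bigr)\leq2\theta$.
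\end{proof}

\section{The short-time Fourier transform with unknown window}\label{sec:stft}

\subsection{Cyclic groups of prime order}
In terms of samples, Theorem A takes the following form.

\begin{corollary}\label{cor:samp}
Let $p$ be a prime, $1\leq r<p$, and let $\Lambda\subset\Z_p^2$ contain $r$ vertical lines.
\begin{enumerate}
\item The set $\Lambda^c$ is $r$-annihilating if and only if $\Lambda$ has at least $r$ points on every vertical line.
\item If $\Lambda$ has exactly $r$ points on each of the other $p-r$ vertical lines, then every $F:\Lambda\to\C$ is the restriction of a function of the form $\sum_{i=1}^rV_{g_i}f_i$, and of only finitely many such functions.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The condition is sufficient by Theorem A with $k=p-r$. Conversely, assume that $\Lambda$ has fewer than $r$ points on $\{x\}\times\Z_p$. There is then $h\neq0$, supported in $r$ points, with $\hat h(\xi)=0$ whenever $(x,\xi)\in\Lambda$. The operator $f\mapsto h\cdot T^xf$ has rank at most $r$. Its spreading function is $\hat h$ on $\{x\}\times\Z_p$ and $0$ elsewhere, so it vanishes on $\Lambda$.

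(2) By (1), we may assume that $F\neq0$. The space $\mathcal V$ of operators with $\eta_A|_\Lambda=c(A)F$ for some scalar $c(A)$ has codimension $r(2p-r)-1$. By (D), the operators of rank at most $r$ define a nonempty subvariety of the projective space of $\mathcal V$. By (1), this subvariety does not meet the hyperplane $c(A)=0$, so it is finite. Normalizing its points by $c(A)=1$ gives the result.
\end{proof}

We now come to the recovery question of \cite{GJ}. The sampling sets considered there are products. A proper product misses a vertical or a horizontal line, and so cannot work for all pairs $(f,g)$ ({\it see} Lemma \ref{lem:flat}). Suitable complements of products do work.

\begin{corollary}\label{cor:blind}
Let $p\geq3$ be a prime. Let $\Lambda\subset\Z_p^2$ consist of two vertical lines and of two points on every other vertical line, so that $|\Lambda|=4p-4$.
\begin{enumerate}
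\item Let $f\neq0$ and $\norm g_2=\norm{\tilde g}_2=1$. If $V_gf=V_{\tilde g}\tilde f$ on $\Lambda$, then $\tilde f=cf$ and $\tilde g=cg$ for some $c$ with $|c|=1$. No set of fewer than $4p-4$ points has this property.
\item Assume that $V_gg$ has no zero on $\Lambda$. If $|V_gf|=|V_g\tilde f|$ on $\Z_p^2$, then $\tilde f=cf$ for some $c$ with $|c|=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The operator $f\otimes g-\tilde f\otimes\tilde g$ has rank at most $2$ and its spreading function vanishes on $\Lambda$. It is zero by Corollary \ref{cor:samp}, which is the first assertion.

For a smaller set, \eqref{eq:dim} provides $A\neq0$ of rank at most $2$ whose spreading function vanishes there. Such an $A$ can be written as $f\otimes g-\tilde f\otimes\tilde g$ with $f\neq0$ and with unit vectors $g,\tilde g$.

(2) By the symmetry lemma \cite[Lemma 3.1]{GJ}, the Fourier transform of $|V_gf|^2$ is $V_ff\,\overline{V_gg}$, up to a rotation of the variables. Hence $V_ff=V_{\tilde f}\tilde f$ on $\Lambda$, and Corollary \ref{cor:samp} gives $f\otimes f=\tilde f\otimes\tilde f$.
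\end{proof}

\subsection{Elementary Abelian groups}
Let $q$ be a prime and $G=\Z_q^n$. We identify $G\times\hat G$ with $\F_q^{2n}$, equipped with the symplectic form
$$
\omega\bigl((x,\xi),(x',\xi')\bigr)=\xi\cdot x'-\xi'\cdot x.
$$
A subspace is \emph{isotropic} if $\omega$ vanishes on it, and \emph{Lagrangian} if it is isotropic of dimension $n$. It is classical that there are $\prod_{i=1}^n(q^i+1)$ Lagrangian subspaces. Those that contain a given isotropic subspace $W$ correspond to the Lagrangian subspaces of $W^\perp/W$. A coset of a Lagrangian subspace will be called a \emph{flat}. The following lemma is well known.

\begin{lemma}\label{lem:flat}
Every flat is the support of some $V_gf$. Hence, if $\Sigma$ is $1$-annihilating, then $\Sigma^c$ meets every flat.
\end{lemma}

\begin{proof}
Let $L$ be Lagrangian. The unitary operators $\pi(\lambda)$, $\lambda\in L$, commute, so they have a common unit eigenvector $g$. Then $|V_gg|^2=q^{-n}$ on $L$. Since $\norm{V_gg}_2=1$, the function $V_gg$ vanishes outside $L$. For $f=\pi(z)g$, the support of $V_gf$ is $z+L$.
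\end{proof}

\begin{proof}[Proof of Theorem C]
Let $b_nq^n$ be the least cardinality of a subset of $\F_q^{2n}$ that meets every flat. The cosets of one Lagrangian subspace show that $b_n\geq1$. By Lemma \ref{lem:flat}, it is enough to prove that $b_n\to\infty$. For $n\geq2$, let $\Lambda=\Lambda_n$ be an extremal set, $N=|\Lambda|=b_nq^n$, and
$$
\phi(w)=\frac1N\sum_{\lambda\in\Lambda}e^{2i\pi\omega(w,\lambda)/q},\qquad w\in\F_q^{2n}.
$$

\smallskip\noindent
\emph{Step 1. Extremal sets are equidistributed.}

Let $w\neq0$ and $z\in\F_q^{2n}$. Consider the map $z+w^\perp\to w^\perp/\F_qw$ that sends $\lambda$ to the class of $\lambda-z$. Its target is a symplectic space of dimension $2n-2$, and the preimage of a flat is a flat. Therefore each of the $q$ cosets of $w^\perp$ contains at least $b_{n-1}q^{n-1}$ points of $\Lambda$.

It follows that $b_n\geq b_{n-1}$. Discarding $b_{n-1}q^{n-1}$ points in each coset does not change the sum that defines $\phi(w)$, so that
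\begin{equation}\label{eq:bias}
|\phi(w)|\leq\eps_n:=1-b_{n-1}/b_n\qquad(w\neq0).
\end{equation}
Assume from now on, towards a contradiction, that $b_n\to K<\infty$. Then $\eps_n\to0$.

Let $\lambda_1,\lambda_2,\ldots$ be independent uniform points of $\Lambda$. By Fourier expansion and \eqref{eq:bias}, for every affine subspace $H$ of codimension $l$,
\begin{equation}\label{eq:equi}
\bigl|\P[\lambda_1\in H]-q^{-l}\bigr|\leq\eps_n.
\end{equation}
Next, let $c_1,\ldots,c_j\in\F_q$, at least two of them being nonzero. Then
\begin{equation}\label{eq:rel}
\P\Bigl[\sum_{i=1}^jc_i\lambda_i\in\Lambda\Bigr]=\frac N{q^{2n}}\sum_w\overline{\phi(w)}\prod_{i=1}^j\phi(c_iw)\leq\frac N{q^{2n}}+\eps_n.
\end{equation}
Indeed, say that $c_1c_2\neq0$. For $w\neq0$, bound $|\phi(c_2w)|$ by $\eps_n$ and the later factors by $1$. Then use $\sum_w|\phi(w)\phi(c_1w)|\leq\sum_w|\phi(w)|^2=q^{2n}/N$.

\smallskip\noindent
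\emph{Step 2. The number of points on a random flat.}

Let $\mathcal L$ be a uniformly chosen flat and $Z=|\Lambda\cap\mathcal L|$. We claim that, for every fixed $k\geq1$,
\begin{equation}\label{eq:poisson}
\E\bigl[Z(Z-1)\cdots(Z-k+1)\bigr]\to K^k\qquad\text{as }n\to\infty.
\end{equation}
The left-hand side is the expected number of $k$-tuples of distinct points of $\Lambda$ that lie in $\mathcal L$.

Call a tuple \emph{free} if it is affinely independent, and \emph{isotropic} if the differences of its points span an isotropic subspace. Only isotropic tuples can lie in $\mathcal L$. By the count of Lagrangian subspaces, a free isotropic $j$-tuple does so with probability
$$
\rho_j=q^{-n}\prod_{i=0}^{j-2}(q^{n-i}+1)^{-1}\sim q^{-nj+\binom{j-1}2}.
$$

Suppose that $(\lambda_1,\ldots,\lambda_j)$ is free and isotropic. It remains so after adding $\lambda_{j+1}$ exactly when this point lies in a certain affine subspace of codimension $j-1$ and avoids the $q^{j-1}$ points of the affine span. By \eqref{eq:equi}, the conditional probability of this is $q^{-(j-1)}+o(1)$, uniformly in the first $j$ points. Thus $\Lambda$ contains $(1+o(1))N^kq^{-\binom{k-1}2}$ free isotropic $k$-tuples. Multiplying by $\rho_k$, their contribution to \eqref{eq:poisson} tends to $K^k$.

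Consider now a $k$-tuple $(z_1,\ldots,z_k)$ of distinct points of $\Lambda$ that is not free. After reordering, there is $2\leq j<k$ such that $(z_1,\ldots,z_j)$ is free and the other points are affine combinations of these. The number of choices for the reordering, for $j$ and for the coefficients is bounded in terms of $k$ and $q$. Fix one such choice.

As the points are distinct, at least two coefficients in $z_{j+1}=\sum_{i\leq j}c_iz_i$ are nonzero. By \eqref{eq:rel}, there are only $o(N^j)$ such tuples. Each of them lies in $\mathcal L$ with probability at most $\rho_j=O(N^{-j})$. The tuples that are not free thus contribute $o(1)$, and \eqref{eq:poisson} is proved.

\smallskip\noindent
\emph{Step 3. Conclusion.}

By the Bonferroni inequalities and \eqref{eq:poisson}, for every odd $l$,
$$
\P[Z=0]\geq\sum_{k=0}^l(-1)^k\,\E\binom Zk\longrightarrow\sum_{k=0}^l\frac{(-K)^k}{k!}.
$$
For $l$ large, the limit is close to $e^{-K}$ and hence positive. So, for $n$ large, some flat misses $\Lambda_n$. This contradicts the definition of $\Lambda_n$.
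\end{proof}

\section{Conclusion and future directions}\label{sec:concl}

In prime dimension, well chosen time-frequency shifts separate matrices of low rank with as few measurements as generic linear forms do. As a result, we know exactly how many samples of a short-time Fourier transform are needed when the window is unknown. On $\Z_q^n$ with $q$ fixed, no bound linear in the dimension holds.

The sets of Theorem A have maximal size, but we have not described all annihilating sets. By Lemma \ref{lem:flat}, a $1$-annihilating subset of $\Z_p^2$ contains no affine line. The converse amounts to the following question.

\begin{problem}
Let $p$ be a prime and let $f,g\in\C^{\Z_p}$ be nonzero. Does the support of $V_gf$ always contain an affine line?
\end{problem}

Corollary \ref{cor:samp} gives a positive answer when $V_gf$ vanishes on some vertical line. A positive answer in general would, by \eqref{eq:dim}, imply the theorem of \cite{Ja,BS} that $2p-1$ points are needed to meet all lines of $\F_p^2$.

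Our second question is quantitative. The $p$-adic argument does not control the constant in \eqref{eq:strong}. Averaging over unit vectors $f$ and $g$ shows that $C(\Sigma)^2\geq p^2/|\Sigma^c|$.

\begin{problem}
Are there $1$-annihilating sets $\Sigma_p\subset\Z_p^2$ with $|\Sigma_p^c|=O(p)$ for which $C(\Sigma_p)$ grows at most polynomially in $p$?
\end{problem}

\end{document}
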